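# How Long Can the k-means Method Run on a Line?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a factor $n^{o(1)}$, the worst-case number of iterations of the k-means method on $n$ points of the real line with spread $O(n)$. We construct sets of $n$ distinct, unweighted points with spread at most $3n$ on which the method takes $n^{2-o(1)}$ iterations, with polylogarithmically many centers and without ties. We also prove that on a set of spread $\Delta$ it stops after $O(n^{4/3}\Delta^{2/3})$ iterations, for any number of centers. These results improve the $\Omega(n)$ lower bound (with spread $O(n^5)$) and the $O(n\Delta^2)$ upper bound of Har-Peled and Sadri. If the spread is unrestricted and an adversary breaks ties, our lower bound grows to $n^{3-o(1)}$.

## 1 Introduction

The *k-means problem* asks for a partition of a set $X$ of $n$ points into $k$ clusters that minimizes the sum of squared distances from the points to the centroids of their clusters. The standard heuristic is the *k-means method* of Lloyd [9], which starts from any clustering and repeats the following step until nothing changes.

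**Definition 1.1** *The* centers *of a clustering are the centroids of its clusters. A* k-means step *assigns every point to a nearest center, with ties broken arbitrarily. Coinciding centers count as one, and a center that receives no point is discarded.*

The *spread* $\Delta$ of $X$ is its diameter divided by its smallest interpoint distance. On the line, $\Delta\ge n-1$.

Counting Voronoi partitions bounds the number of steps by a polynomial when $k$ and the dimension are fixed [7]. Arthur and Vassilvitskii [2] proved a lower bound of $2^{\Omega(\sqrt n)}$ in high dimension, and Vattani [13] proved $2^{\Omega(n)}$ in the plane. The smoothed complexity is polynomial [1].

These lower bounds do not apply to the line. There, Har-Peled and Sadri [6] proved an upper bound of $O(n\Delta^2)$, and a lower bound of $\Omega(n)$ with two centers and spread $O(n^5)$. Dasgupta [5] independently announced a linear lower bound, and a linear upper bound for $k<5$. We know of no better published bounds; see also the survey [4]. The exponential bound on the line in [10] concerns a different algorithm, the Hartigan–Wong method.

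**Our contribution.** In Section 2, we construct inputs of spread at most $3n$ that need $n^{2-o(1)}$ steps under every tie-breaking rule. In Section 3, we prove an upper bound of $O(n^{4/3}\Delta^{2/3})$. This is smaller than $n\Delta^2$ by a factor $\Omega(n)$ for every spread, and it is $O(n^2)$ when $\Delta=O(n)$. Thus the exponent $2$ is exact for linear spread. In Section 4, we obtain $n^{3-o(1)}$ steps using adversarial ties. Section 5 lists what remains open.

## 2 Lower Bound Construction with Linear Spread

On equally spaced points, the boundaries between clusters follow a discrete heat equation. Moving the points near a boundary lets us change its update rule. We design the rules first and place the points last.

The design is recursive. At level $j$, one boundary sweeps across its range, makes level $j-1$ run $\Omega(\rho^2)$ times, and is pulled back. The range grows only by $O(\rho)$ per level, because the runs start from a two-dimensional family of resting positions. Placing points just where a bisector will arrive is the idea of [6]. Restarting a smaller instance is the idea of [2, 13].

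Throughout, $\rho$ is a sufficiently large even integer, $1\le K\le\rho$, and
$$\ell=\rho^{15},\qquad D_0=\rho^5\ell^2,\qquad D=\rho^7\ell^2,\qquad B=\lfloor\rho^2/200\rfloor .$$
We write $a^+=\max(a,0)$.

### 2.1 Chains.

A *chain* is a segment of integer *sites*, where site $i$ holds an integer $b_i(t)$ at time $t$. The values at the two ends are prescribed. Each interior site has a nondecreasing *law* $F_i$, and
$$b_i(t+1)=F_i(y_i(t)),\qquad y_i=b_{i-1}+2b_i+b_{i+1}.$$
We call $y_i$ the *field*. The site has *force at most* $\varphi$ if $|4F_i(y)-y|\le\varphi$ for all $y$. Put $(\mathcal Lw)(i)=2w(i)-w(i-1)-w(i+1)$ and $A=I-\mathcal L/4$.

**Lemma 2.1** *On a segment of length at most $3\rho\ell$, suppose that $e(t+1)\le Ae(t)+\varphi/4$ and $\mathcal LW\ge\varphi$ in the interior, and that $e(t)\le W$ at both ends for all $t$. If $e(0)\le W$, then $e(t)\le W$ for all $t$. If $e(0)\le W+2^{\rho^2}$, then $e(t)\le W+1/(3\rho\ell)$ for all $t\ge D_0$.*

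*Proof.* We have $(e(t+1)-W)^+\le A(e(t)-W)^+$, with zero end values. On a segment of length $L$, this operator is nonnegative and has Euclidean norm $\cos^2(\pi/2L)\le\exp(-1/L^2)$. So $D_0$ steps contract the excess by a factor $\exp(-\rho^3/9)$, which suffices. ∎

We use the lemma in two ways. If $z$ solves $z(t+1)=Az(t)$, it applies to $e=|b-z|$, with $\varphi$ the force bounds. If the ends move by at most $\nu$ per step, it applies to the distance between $b$ and the linear interpolation of the ends, with $4\nu$ added to the force bounds.

**Lemma 2.2** *Let a chain of length $\ell$ start at zero and have forces at most $4g$. Suppose one end is nondecreasing and the other has absolute value at most $U$. Then the neighbor of the first end drops by at most $5U/\ell^3+4g\ell$ in any step.*

*Proof.* By linearity, the neighbor's value is a sum of contributions from the two ends and from the terms $F_i(y_i)-y_i/4$. The first end contributes a nondecreasing sequence. The last contribution has absolute value at most $2g\ell$, by Lemma 2.1.

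The second end is convolved with a kernel $\chi$. The cofactor formula for a tridiagonal matrix gives
$$\sum_s\chi(s)\zeta^s=\frac{(\zeta/4)^{\ell-1}}{\det(I-\zeta A)}=\frac1\ell\prod_{r=1}^{\ell-1}\frac{(1-\mu_r)\zeta}{1-\mu_r\zeta},\qquad \mu_r=\cos^2\frac{r\pi}{2\ell}.$$
So $\ell\chi$ is a convolution of geometric distributions, as is familiar from birth–death chains [8]. Convolving with a probability distribution does not increase total variation. Hence $\sum_s|\chi(s+1)-\chi(s)|\le2(1-\mu_1)/\ell\le5/\ell^3$. ∎

The next lemma turns a prescribed motion into a law. We say that $u$ *moves* at time $t$ if $u(t+1)>u(t)$, and that $Y$ *rises* at time $t$ if $Y(t)>Y(t-1)$.

**Lemma 2.3** *Let $u$ and $Y$ be nondecreasing on $[t_0,T]$, with $u(t_0)=0$. Call $t$ an* event *if $t=t_0$ or $Y$ rises at $t$. Call $t$* active *if $(t-4D,t]$ contains an event. Suppose that $u$ moves only at active times. Let $\tau(t)$ count the active times before $t$, let $\varepsilon>0$, and put $\hat u=u+\varepsilon\tau$ and $\hat Y=Y+2\varepsilon\tau$. Then the nondecreasing function*
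$$G(y)=\max\big(\{0\}\cup\{\hat u(t+1): t_0\le t<T,\ \hat Y(t)\le y\}\big)$$
*satisfies $G(\hat Y(t))=\hat u(t+1)$ for $t_0\le t<T$.*

*Proof.* If $\hat u$ moves at $t>t_0$, then $t$ is active. So either $Y$ rises at $t$ or $t-1$ is active, and in both cases $\hat Y$ rises at $t$. Hence $\hat u(t+1)$ is constant on every stretch of equal values of $\hat Y(t)$. ∎

### 2.2 Posts and Wires.

For $0\le j\le K+2$, *post $j$* is the site $p_j=-j\ell/2$ if $j$ is even, and $p_j=\rho\ell+(j-1)\ell/2$ if $j$ is odd. Thus
$$L_j:=|p_j-p_{j+1}|=(\rho+j)\ell .$$
The sites strictly between $p_j$ and $p_{j+2}$ form the *wire* $M_j$, of level $j$. The sites strictly between $p_0$ and $p_1$ form one more wire of level $0$.

Let $R_j$ be the set of sites strictly between $p_{j+1}$ and $p_{j+2}$. It contains posts $0,\dots,j$. Its *near control* is post $j+2$, and its *far control* is post $j+1$.

Set $\sigma_j=\ell^{14}$ for $j\le0$, and $\sigma_{j+1}=(\rho+j-1)\sigma_j$ for $0\le j\le K+1$. Consecutive ratios are at most $2\rho$. Define the integers
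$$P_j=L_j\sigma_{j+1}=\ell\sigma_{j+2},\qquad g_j=\sigma_{j-2}/\ell^5,\qquad\varepsilon_j=g_{j-2}/\ell^9,$$
and put $\kappa_j=1/\ell+1/L_j$ and $\nu_j=\sigma_j/(\rho^2\ell)$. Note that $P_j=2^{O(\rho\log\rho)}$. We drop the subscript $j$ when it is clear.

*The law of a wire site of level $j$.* Round $y$ to the nearest multiple of $g_j$, with a fixed direction for ties. Divide by $4$. Round the result to a multiple of $g_j$, in the direction of the nearest multiple of $\sigma_j$. This law is nondecreasing and has force at most $4g_j$. If the value of an adjacent post is a multiple of $g_j$, then changing it by less than $g_j/2$ has no effect on the wire.

*The law of post $j\le K$, for even $j$.* On $[0,4P]$, let $F^0$ be $0$ up to $2\sigma$, be $P$ from $4P-2\sigma$ on, and be linear in between, rounded down to a multiple of $g_j$. Since $4\sigma/P\le\kappa$,
$$F^0(y)\le(y-2\sigma)^+/(4-\kappa).\tag{2.1}$$
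The law is $F=\max(F^0,G)$ on $[0,4P)$, extended by $F(y+4P)=F(y)+P$. For posts $0$ and $1$ we take $G=0$. For the others, $G$ is chosen later. It will be nondecreasing, have values in $\varepsilon_j\mathbb Z$, and satisfy
$$0\le G(y)\le\min\{P/100,\ (y-\sigma/4)^+/(4-\kappa)\}.\tag{2.2}$$
For every such choice and every $y$,
$$|4F(y)-y|\le\frac{\sigma_{j+2}}{50},\qquad |F(y)|\le\frac{(|y|-\sigma/4)^+}{4-\kappa}.\tag{2.3}$$

For the first bound, note that $|4F^0-y|\le3\sigma$, and that $4G-y\le\kappa G\le\sigma_{j+2}/50$ wherever $G>0$. The second bound holds on $[0,4P]$ by (2.1) and (2.2). On $[-2\sigma,0]$ we have $F=0$, and on $[-4P,-2\sigma]$ we have $|F(y)|\le(|y|-2\sigma)/(4-\kappa)+g_j$. Periodicity extends the bound to all $y$, since $\kappa P\ge\sigma/4$.

Odd posts use the mirrored law $-F(-y)$. The reflection $(i,b)\mapsto(-i,-b)$ exchanges the two parities, so we always argue as if $j$ were even.

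*Translations.* Let $\lambda_j(i)=\sigma_j(p_j-i)$, and let $\Lambda_j$ consist of the integer combinations of $\lambda_j,\dots,\lambda_K$. Every $z\in\Lambda_j$ is affine, with values in $\sigma_j\mathbb Z$. Moreover, $z(p_i)\in P_i\mathbb Z$ for $i\le j$. Indeed, $\lambda_r(p_i)$ is $0$ for $r=i$, is $\pm P_i$ for $r=i+1$, and is a multiple of $\ell\sigma_{i+2}$ for $r\ge i+2$. Therefore adding $z$ to a trajectory of $R_j$ and its controls gives another trajectory. In particular, $z$ is a fixed point.

*A barrier.* Shift coordinates so that post $j$ is at $0$ and the controls are at $-\ell$ and $L=L_j$. Let $\varphi$ list the force bounds above. Define $w$ by $w(-\ell)=w(0)=w(L)=0$ and $\mathcal Lw=\varphi+4\nu$ at all other sites. Then $w(1-\ell)=w(-1)$, and
$$w(-1)+w(1)\le\sigma/20 .\tag{2.4}$$

To see this, write $w(1)=\sum_{0<i<L}(\varphi_i+4\nu)(1-i/L)$, and similarly for $w(-1)$. Post $j-1$ sits at $L-\ell$ and contributes $\sigma_{j+1}\ell/(50L)\le\sigma/50$. The posts below it contribute at most $\sum_{i=0}^{j-2}\sigma_{i+2}/50\le\sigma/45$. The remaining terms total $O(\sigma/\rho)$. By concavity, (2.4) also gives $0\le w\le L\sigma/20$.

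Let $\theta$ equal $1$ at $0$, vanish at both controls, and be linear in between, so that $(\mathcal L\theta)(0)=\kappa$. For every constant $a\ge0$, the function $W_a=w+a+(P/40)\theta$ satisfies $\mathcal LW_a\ge\varphi$ on all of $R_j$, including post $j$. Taking $a=L\sigma$ in Lemma 2.1 gives:
$$\text{if }R_j\text{ starts at }0\text{ and its controls stay in }[-L\sigma,L\sigma],\text{ then }|b|\le P/10 .\tag{2.5}$$

**Lemma 2.4** *Let $z\in\Lambda_j$, and suppose that $|b-z|\le2^{\rho^2}$ on $R_j$ at all times.*

*(i) If both controls stay within $\ell\sigma_{j-1}/40$ of $z$, then posts $0,\dots,j$ agree with $z$ from time $D/2$ on.*

*(ii) If both controls and these posts always agree with $z$, then all of $R_j$ does from time $D$ on.*

*Proof.* By translation, assume $z=0$.

(i) Put $a=\ell\sigma/40$ and $\tilde w=w+a(1-\theta)$. Then $\tilde w(0)=0$ and $\tilde w(-1)+\tilde w(1)\le\sigma/10$. Lemma 2.1 with $W_a$ gives $|b|\le\tilde w+P\theta$ at time $D_0$.

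Suppose that $|b|\le\tilde w+H\theta$ at some time, with $H\ge0$. One step later, $|b|\le\tilde w-\nu+H\theta$ at the interior sites other than $0$. At site $0$ the field has absolute value at most $\sigma/10+(4-\kappa)H$, so (2.3) gives $|b_0|\le(H-\nu)^+$. Thus $H$ can be replaced by $(H-\nu)^+$.

Since $P/\nu\le4\rho^4\ell^2\le D_0$, post $j$ is $0$ from time $2D_0$ on. This argument used only that the controls are within $\ell\sigma_j/40$ of zero. It therefore applies next to $R_{j-1}$, then to $R_{j-2}$, and so on. The total time is $2(j+1)D_0\le D/2$.

(ii) Consider a wire of level $i$. By Lemma 2.1, from time $D_0$ on its values have absolute value at most $g_i(3\rho\ell)^2/2+1<\sigma_i/2$. Its law then rounds toward zero, so $|b(t+1)|\le A|b(t)|$. After $D_0$ more steps, these integers have absolute value less than $1$. ∎

### 2.3 The Recursion.

For a control, let $u$ be its value and $u'$ the value of its neighbor in $R_j$. For the right-hand control, negate both.

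**Lemma 2.5** *The functions $G$ can be chosen so that, for each $1\le j\le K$, some schedule $\Pi_j$ of the two controls takes $R_j$ and its controls from $0$ to $\lambda_j$ in $T_j=4D+BT_{j-1}$ steps, where $T_0=0$. Moreover:*

*(a) For each control, $u$ and $u+u'$ are nondecreasing, and $u$ changes by at most $\nu_j$ per step. If the control is post $i$, then $u\in g_i\mathbb Z$.*

*(b) The near control first moves at time $0$, and the far control at time $D$. The last move of each ends at time $T_j-D$. If a control makes a move other than its first at time $t$, then $2u+u'$ rises at some time in $(t-4D,t]$.*

*(c) The far control advances by at least $\ell\sigma_{j+1}/2$ during the last $3D$ steps.*

*Proof.* We use induction on $j$. Let $f$ and $q$ be the actual values of the near and far controls. They must go from $0$ to $\ell\sigma$ and to $-L\sigma$, respectively. Put $\delta=\ell\sigma/\rho^2$. The schedule has five phases.

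1. *Load* ($D$ steps). Increase $f$ to $\ell\sigma-2\delta$, with $q=0$.
2. *Sweep* ($BT_{j-1}$ steps). Keep $f$ fixed. Let $q$ follow the near control in $B$ consecutive copies of $\Pi_{j-1}$, translated by $0,\lambda_{j-1},2\lambda_{j-1},\dots$.
3. *Return* ($D$ steps). Move $f$ to $\ell\sigma-\delta$ and $q$ to $-L\sigma+\delta$.
4. *Landing* ($D$ steps). Move $f$ to $\ell\sigma$ and $q$ to $-L\sigma$.
5. *Rest* ($D$ steps). Keep both fixed.

In phases 1, 3 and 4 each motion has constant speed. The sweep ends at time $E=D+BT_{j-1}$. It is empty for $j=1$, and otherwise lowers $q$ by $B\ell\sigma_{j-1}\le L\sigma/200$. Since $L\sigma\ge\ell\sigma_{j+1}$, this proves (c).

The nonzero speeds outside the sweep lie between $v:=\delta/D=\sigma/(\rho^9\ell)$ and $L\sigma/D\le\nu$. Those of $f$ are multiples of $v$, and those of $q$ are multiples of $\sigma_{j-1}/(\rho^9\ell)$. With the induction hypothesis, this proves all of (a) except the claim about $u+u'$.

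*Choosing the law of post $j$.* We first rehearse phases 1 and 2 with a prescribed value $s(t)$ at post $j$. It is $0$ during the load, and it follows the far control of the copies of $\Pi_{j-1}$ during the sweep. By induction and translation invariance, $R_{j-1}$ performs these copies. For $j\ge2$ we have $s\le BL_{j-1}\sigma_{j-1}\le P/200$.

The wire $M_j$ starts at zero and has nondecreasing ends, so all its sites are nondecreasing. Together with (a) for $\Pi_{j-1}$, this shows that the field $Y$ at post $j$ is nondecreasing. It also rises whenever that control's $2u+u'$ rises.

Apply Lemma 2.1 with $w$ on each side of post $j$. By (2.4),
$$\Big|Y-(4-\kappa)s-\frac f\ell-\frac qL\Big|\le\frac\sigma{20},\qquad\Big|b_{1-\ell}-f-\frac{s-f}{\ell}\Big|\le\frac\sigma{20}.\tag{2.6}$$
For $j=1$ this gives $0\le Y\le2\sigma$, so $F^0$ already reproduces the rehearsal.

Let $j\ge2$, and let $t_0$ be the first time at which $Y\ge\sigma/2$. By (2.6), $t_0\le D$, and
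$$\sigma/2\le Y-(4-\kappa)s\le1.05\,\sigma\qquad\text{on }[t_0,E].\tag{2.7}$$
The first move of $s$ is at time $2D$. Its first move in each later copy comes $2D$ steps after a rise of $Y$. By (b), Lemma 2.3 applies on $[t_0,E]$. We use it with $\varepsilon=\varepsilon_j$ to define $G$.

The values of $Y$ are multiples of $g_{j-2}$ in $[0,P)$. So there are at most $P/g_{j-2}\le(2\rho)^6\ell^6$ events, however long the sweep lasts. Consequently,
$$\varepsilon_j\tau\le\varepsilon_j\cdot4D(2\rho)^6\ell^6<g_{j-2}/2.\tag{2.8}$$
Thus replacing $s$ by $\hat s$ affects neither adjacent wire, and the field at post $j$ becomes exactly $\hat Y$.

By (2.7), (2.8) and the speed bound,
$$\sigma/4\le\hat Y(t)-(4-\kappa)\hat s(t+1)\le2\sigma\qquad(t_0\le t<E).$$
The left inequality and $\hat s\le P/100$ give (2.2). The right inequality and (2.1) give $F^0(\hat Y(t))\le\hat s(t+1)$, so $F(\hat Y(t))=\hat s(t+1)$. Before $t_0$, both $F^0(Y)$ and $G(Y)$ vanish. Hence post $j$, left to its law, follows $\hat s$, and every other site follows the rehearsal until time $E$.

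*The final state.* The bound (2.5) holds throughout, and $\delta\le\ell\sigma_{j-1}/40$. By Lemma 2.4(i), posts $0,\dots,j$ agree with $\lambda_j$ from the middle of the landing on. By part (ii), all of $R_j$ agrees with $\lambda_j$ at time $T_j$.

*Monotonicity of $u+u'$.* In phases 1 and 2, this follows from the monotonicity of $M_j$ for $f$, and from the induction hypothesis for $q$.

In phases 3 and 4, each control advances by at least $v$ per step. Apply Lemma 2.2 to $M_j$ and $M_{j-1}$, starting from time $0$. Each $u'$ drops by at most $5P/\ell^3+4g_j\ell<v$ per step, so $u+u'$ increases.

For phase 5, consider either of these wires during the second half of the landing. One end is fixed and the other advances at speed $v$. With these ends, $z(t+1)=Az(t)$ has a solution that is affine in $t$, whose speeds interpolate linearly between $0$ and $v$. It stays within $v\ell^2$ of the interpolation of the ends.

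By Lemma 2.1, the wire is within $g_j\ell^2/2+1$ of this solution just before and just after the last landing step. Since $v/\ell>g_j\ell^2+2$, every site of the wire advances in that step. The laws are monotone and the ends are fixed afterwards, so no site retreats during phase 5. This proves (a).

*Proof of (b).* The times of the first and last moves can be read off the schedule. By (a), a move at time $t$ makes $2u+u'$ rise at time $t+1$. Together with the induction hypothesis, this covers every move except that of $f$ at time $E$, for $j\ge2$.

By (c) for $\Pi_{j-1}$, the value $s$ increases by at least $\ell\sigma/2$ during $[E-3D,E]$. By (2.6), the neighbor of $f$ increases by at least $\sigma/2-\sigma/10>0$ during that time. This supplies the required rise. ∎

We now remove the prescribed controls. Add one site, fixed at $0$, beyond each control of $R_K$. The field of a control, with the sign convention above, is then $2u+u'$. For $i=K+1,K+2$, give post $i$ the law supplied by Lemma 2.3 on $[0,T_K]$ with $\varepsilon=\varepsilon_i$, mirrored on the right.

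There are at most $P_K/g_{K-1}\le(2\rho)^6\ell^6$ events. As in (2.8), the corrections do not affect the wires. The resulting chain therefore runs $\Pi_K$ by itself, and is at a fixed point at time $T_K$. It is deterministic and changes in step $T_K-D$, so it changes in each of its first $T_K-D\ge B^{K-1}$ steps. Throughout, $|b|\le N/10$, where $N=P_K$.

### 2.4 The Point Set and Its Spread.

Renumber the sites $0,\dots,k$, so that $b_0=b_k=0$ and $k<3\rho\ell$. If site $i$ is post $j$ or belongs to a wire of level $j$, put $\gamma_i=\varepsilon_j$. The field at site $i$ is always a multiple of $\gamma_i$. Neighboring values of $\gamma$ differ by a factor of at most $4\rho^2$.

Let $m=\ell^{17}N$, and begin with the points $x_r=r-1/2$ for $1\le r\le km$. For $0<i<k$ and $-N<r\le N$, let $y_{i,r}$ be the least multiple of $\gamma_i$ in $(-4N,4N]$ at which $F_i\ge r$, or $4N$ if there is none. Then
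$$|y_{i,r}-4r|\le\ell^{16}\gamma_i .$$
For the two outermost posts this holds because $8N\le\ell^{16}\gamma_i$. For every other site, the difference is at most its force bound plus $\gamma_i$. In particular, at most $\ell^{16}\gamma_i$ indices $r$ share a value $y_{i,r}$.

Move $x_{mi+r}$ into the interval
$$mi+y_{i,r}/4+[-3\gamma_i/16,\,-\gamma_i/16].$$
Points sent to the same interval are spaced evenly across it, in index order. The points remain sorted, their mutual distances are at least $\ell^{-17}$, and each moved point is displaced by at most $\ell^{16}\gamma_i$.

A state $b$ represents the clustering in which cluster $i$ ends with point number $mi+b_i$.

**Lemma 2.6** *Suppose that $|b|\le N/10$, and that every $b_i$ is zero or a value of $F_i$. Then a k-means step performs exactly one step of the chain, without ties.*

*Proof.* For the unmoved points, the bisector of centers $i$ and $i+1$ would be exactly $mi+y_i/4$. Each of the two clusters has at least $m/2$ points, of which at most $4N$ were moved. So the true bisector differs from this value by at most
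$$\frac{4N\cdot4\rho^2\ell^{16}\gamma_i}{m/2}<\frac{\gamma_i}{16}.$$
If $r\le F_i(y_i)$, then $y_{i,r}\le y_i$, and $x_{mi+r}$ is strictly left of the bisector. Otherwise $y_{i,r}\ge y_i+\gamma_i$, and it is strictly right of the bisector. The remaining points are at distance more than $N$ from $mi$, so they keep their sides. ∎

Start from the clustering that represents $0$, and scale the set by $\ell^{17}$. Its smallest distance is now at least $1$. Its size and its diameter are at most $km\ell^{17}\le\ell^{51}(2\rho)^K$.

Given $n$, choose the largest $K$ with $\ell^{51}(2\rho)^K\le n/2$. If $n$ is large and $\log_2n\le\rho\le2^{\sqrt{\log_2n}}$, then $1\le K\le\rho$. Complete the set to $n$ points by adding one cluster of unit-spaced points, at distance $n$ to the right. This cluster never exchanges a point with the others, and the spread is at most $3n$. The number of steps is at least
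$$B^{K-1}\ge\frac{(2\rho)^{2(K-1)}}{1600^{K-1}}\ge\frac{n^2}{\rho^{O(1)}\,2^{O(\log n/\log\rho)}} .$$
Since $\log^2\rho=O(\log n)$, we have proved the following.

**Theorem 2.1** *Let $n$ be sufficiently large, and let $\rho$ be even with $\log_2n\le\rho\le2^{\sqrt{\log_2n}}$. There are $n$ distinct points on the line with spread at most $3n$, and an initial clustering with at most $3\rho^{16}$ clusters, on which the k-means method takes at least $n^{2-O(1/\log\rho)}$ steps. No tie occurs and no cluster becomes empty.*

**Corollary 2.1** *On sets of spread at most $3n$, the method can take $n^2/2^{O(\sqrt{\log n})}$ steps. With $O(\log^{16}n)$ centers, it can take $n^{2-O(1/\log\log n)}$ steps.*

## 3 An Upper Bound in Terms of the Spread

We compare the run with a continuum of stationary fractional clusterings. Each gives an integer that never decreases, and we integrate these integers. The approach adapts the Sturm-type counting used for parabolic equations [11] and tridiagonal systems [12], and Zelenyak's construction of Lyapunov functions from stationary solutions [14]. The measure is an analogue of the invariant measure of a billiard map [3]. The notation of this section is independent of Section 2.

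Let $X=\{x_1<\dots<x_n\}$ have smallest gap $1$ and diameter $\Delta$. Add two auxiliary points $x_0=x_1-\Delta$ and $x_{n+1}=x_n+\Delta$, which belong to no cluster. Put $x(u)=x_{\lceil u\rceil}$ on $(-1,n+1]$, and let $c(u,v)$ be the mean of this function over $(u,v)$. It is continuous and nondecreasing in both arguments. After the first step, every cluster has the form $(\alpha,\beta]:=\{x_{\alpha+1},\dots,x_\beta\}$ and has center $c(\alpha,\beta)$.

A *link* is a pair of nonintegers $u<v$ in $(-1,n+1)$ with $x(u)<x(v)$. Its two *radii* are $r=c(u,v)-x(u)$ and $r'=x(v)-c(u,v)$. Both are positive, and
$$\frac{\partial c}{\partial u}=\frac r{v-u},\qquad\frac{\partial c}{\partial v}=\frac{r'}{v-u}.$$
So each of $(u,r)$ and $(v,r')$ determines the link, and we can define a measure on links by
$$d\omega=\frac{2rr'}{v-u}\,du\,dv=du\,d(r^2)=dv\,d(r'^2).\tag{3.1}$$
The link $(v,w)$ *succeeds* $(u,v)$ if $r(v,w)=r'(u,v)$. A link has at most one successor and at most one predecessor. By (3.1), succession preserves $\omega$.

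A *trail* of length $J$ is a maximal sequence $u_0<\dots<u_J$ whose consecutive pairs are successive links. Put $y_j=x(u_j)$, and $d_j=c(u_{j-1},u_j)$ for $1\le j\le J$. Define $d_0$ and $d_{J+1}$ so that $y_j$ is the midpoint of $I_j=(d_j,d_{j+1})$ for every $0\le j\le J$.

We measure trails by the $\omega$-measure of their first links, and call this measure $\mu$. Then, for every measurable set $Z$ of links,
$$\omega(Z)=\int\#\{\text{links of the trail that lie in }Z\}\,d\mu.\tag{3.2}$$
After discarding a null set of trails, no $d_j$ is the centroid of a subset of $X$, and
$$d_0\le c(-1,u_0),\qquad d_{J+1}\ge c(u_J,n+1).\tag{3.3}$$
Indeed, if the second inequality fails, then $c(u_J,w)=d_{J+1}$ for some $w$, and maximality forces $w$ to be an integer. The first inequality is symmetric. Each exception therefore confines some link of the trail to finitely many curves in the coordinates (3.1).

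For a trail and a clustering $\mathcal S$, let $h(\mathcal S)$ be the number of clusters that contain some $y_j$. Clearly $h\le J+1$.

**Lemma 3.1** *In every step $\mathcal S\to\mathcal S'$ after the first, $h(\mathcal S')\ge h(\mathcal S)$. The inequality is strict if some center of $\mathcal S$ receives at least one $y_j$, but lies in none of the intervals $I_j$ whose midpoints it receives.*

*Proof.* Suppose that a cluster $(\alpha,\beta]$ of $\mathcal S$ contains exactly $y_j,\dots,y_{j'}$. Monotonicity of $c$, with (3.3) at the ends of the trail, gives $d_j\le c(\alpha,\beta)\le d_{j'+1}$. So its center lies in one of $I_j,\dots,I_{j'}$. Hence at least $h(\mathcal S)$ intervals with midpoints in $X$ contain a center.

The midpoint of such an interval is assigned to a center inside that interval. This gives $h(\mathcal S)$ distinct clusters counted by $h(\mathcal S')$. A center as in the second assertion gives one more. ∎

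As in [6], consider the leftmost cluster that changes in a step. It keeps its leftmost point, so only its right end changes. Let $(\alpha,\beta]$ be the smaller of its old and new versions. The *type* of the step is $(\alpha,\beta,+)$ if the cluster grows, and $(\alpha,\beta,-)$ if it shrinks. The *size* of the type is $s=\beta-\alpha\ge1$.

**Lemma 3.2** *For every type of size $s$, there is a set of trails of measure at least $s/4$ on which every step of that type strictly increases $h$.*

*Proof.* According to the sign, take the trails that have a link in
$$Z^+=\{u<\alpha,\ \ \beta<v<\beta+1,\ \ c(u,v)>c(\alpha,\beta)\}$$
or in
$$Z^-=\{\alpha<u<\beta<v<\beta+1,\ \ c(u,v)<c(\alpha,\beta+1)\}.$$
A trail has at most one such link, say $(u_{j-1},u_j)$, because its points $y_i$ are distinct.

In the first case, the old center is less than $d_j$. It receives $y_j$ and no earlier $y_i$. In the second case, the old center is at least $c(\alpha,\beta+1)>d_j$. It receives $y_{j-1}$ and no later $y_i$. In both cases $h$ increases, by Lemma 3.1.

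By (3.2), it remains to compute $\omega(Z^\pm)$. Put $a=x_{\beta+1}-c(\alpha,\beta)\ge(s+1)/2$ and $v=\beta+\tau$. Then $x_{\beta+1}-c(\alpha,v)=as/(s+\tau)$. The position of $x_0$ ensures that $c(-1,v)\le c(\alpha,\beta)$. So, for fixed $v$, the radius $r'$ ranges over $(as/(s+\tau),\,a)$ in $Z^+$, and over $(as/(s+1),\,as/(s+\tau))$ in $Z^-$. Integrating (3.1) over $0<\tau<1$ gives
$$\omega(Z^+)=\frac{a^2}{s+1}\ge\frac s4,\qquad\omega(Z^-)=\frac{a^2s}{(s+1)^2}\ge\frac s4.\qquad∎$$

**Theorem 3.1** *On $n$ points of the line with spread $\Delta$, the k-means method stops after $O(n^{4/3}\Delta^{2/3})$ steps, for every $k$, every initial clustering, and every way of breaking ties.*

*Proof.* Fix a power of two $M\le n-1$, and consider the steps whose types have size in $[M,2M)$. There are at most $2nM$ such types. Put $Q=(\Delta/M)^{2/3}\ge1$, and call a trail *long* if $J>Q$.

If the set that Lemma 3.2 assigns to a type contains a trail that is not long, then the type occurs at most $Q+1$ times. Such types account for $O(nMQ)$ steps.

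Every other step under consideration increases $\int_{\rm long}h\,d\mu$ by at least $M/4$, and no step decreases this integral. Along a trail, the differences $y_j-y_{j-1}$ sum to at most $3\Delta$. So at least half the links of a long trail have $r\le6\Delta/Q$. Using $h\le2J$, then (3.2), then (3.1), we get
$$\int_{\rm long}h\,d\mu\le4\,\omega\{r\le6\Delta/Q\}\le4(n+2)(6\Delta/Q)^2 .$$

The number of steps for this $M$ is therefore
$$O\Big(nMQ+\frac{n\Delta^2}{Q^2M}\Big)=O(nM^{1/3}\Delta^{2/3}).$$
Summing over the powers of two $M\le n-1$ completes the proof. ∎

**Corollary 3.1** *For every constant $C\ge3$, the worst-case number of steps on $n$ points of the line with spread at most $Cn$ lies between $n^2/2^{O(\sqrt{\log n})}$ and $O(n^2)$.*

## 4 Arbitrary Spread and Adversarial Ties

Definition 1.1 allows a tie to be resolved differently at different times. An adversary can use this freedom to restart the construction of Section 2 many times.

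**Theorem 4.1** *There is a set of at most $n$ distinct points on the line on which the k-means method, with a suitable initial clustering and suitable choices at ties, takes $n^3/2^{O(\sqrt{\log n})}$ steps.*

*Proof.* Take the $km\le n/2$ points of Section 2.4, before scaling and padding, with the largest allowed $\rho$. We attach a switch on the right and its mirror image on the left, and we operate the two simultaneously.

*The switch.* Measure positions from $m(k-1/2)$. Let $V=\lfloor n/(16\rho+16)\rfloor$. For $1\le a\le4V$, put
$$r_a=\tfrac34mN\cdot4^{a-1},\qquad h_a=2(r_1+\dots+r_a),\qquad t_a=h_a-r_a.$$
Add one point at $t_a$. Also add a new cluster $a$ of $\rho$ distinct points, lying in an interval of length $1$ and having mean $h_a+\eta_ar_a/\rho$. The numbers $\eta_a\in[-4,4]$ are chosen below. The last cluster of the original set serves as cluster $0$.

Let $s_a=1$ if $t_a$ is in cluster $a-1$, and $s_a=0$ if it is in cluster $a$. Put $s_{4V+1}=0$. Initially, $(s_1,s_2,\dots)=(0,0,1,1,0,0,1,1,\dots)$.

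For $a\ge2$, the bisector $\beta_a$ of centers $a-1$ and $a$ satisfies
$$\frac{2\rho(\beta_a-t_a)}{r_a}=e_a+\tfrac14s_{a-1}+2s_a+4s_{a+1}+O(1/\rho),\qquad e_a=\eta_a+\tfrac14\eta_{a-1}-\tfrac54.$$
For $a=1$ the right side is $e_1+s_1+4s_2+O(1/\rho)$, with $e_1=\eta_1-1$. In particular, only $t_a$ can cross $\beta_a$.

Choose the $\eta_a$ in order. For odd $a$, make $e_a=-3$. For even $a$, make $\beta_a=t_a$ exactly in the initial state; then $e_a$ is $-4$ or $-9/4$, up to $O(1/\rho)$. By induction, $|\eta_a|\le4$.

The displayed formula shows that the update $s_a\leftarrow s_{a+1}$ is always legal. For even $a$, the adversary may instead hold $s_a$ fixed as long as $s_{a-1},s_a,s_{a+1}$ have their initial values. It holds all even indices at first, and releases the next of $2,4,6,\dots$ whenever the method would otherwise stop. Each release propagates inward and flips $s_1$.

*The restarts.* While $s_1=0$, the original points evolve as in Section 2. While $s_1=1$, center $0$ is shifted outward by an amount between $0.7N$ and $0.8N$. The bisector at the outermost post $i$ then lies between $N/4$ and $N/2$ outward from $mi$.

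By the definition of $G$ in Lemma 2.3, this interval lies in the gap between $x_{mi}$ and $x_{mi+1}$. So both controls of $R_K$ take the value $0$. The other sites still obey their laws, by (2.5) and the proof of Lemma 2.6. By Lemma 2.4, they all return to $0$.

The next flip therefore restores the initial clustering of the original points, and their run repeats. This happens $V=n/2^{O(\sqrt{\log n})}$ times, and each run takes $n^2/2^{O(\sqrt{\log n})}$ steps. ∎

## 5 Conclusions

On the line, the k-means method takes $n^{2-o(1)}$ steps in the worst case on inputs whose spread is within a constant factor of the minimum, and never more than $O(n^2)$. The construction is asymptotic, and we have not tried to reduce its very large constants. Three questions remain open.

1. Can the factor $2^{O(\sqrt{\log n})}$ in Corollary 3.1 be removed?
2. Is the exponent $2/3$ in Theorem 3.1 tight when $\Delta$ is polynomially larger than $n$?
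3. Theorem 4.1 relies on adversarial ties and exponential spread. Is there a superquadratic lower bound on the line without ties?
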